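\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ini}{\text{i}}
\newcommand{\fin}{\text{f}}
\newcommand{\st}{\text{s}}
\newcommand{\lin}{\text{lin}}
\newcommand{\mean}[1]{\left\langle #1\right\rangle}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Time-optimal control of the inelastic Boltzmann equation in high dimension:\\ the Sonine limit and a staircase of connection times}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The fastest protocols joining two steady states of a uniformly heated granular gas have been computed from the first Sonine equations, a closure with no error estimate. We analyse this control problem for the non-linear inelastic hard-sphere Boltzmann equation itself, in the limit of large dimension $d$. The gas is homogeneous and isotropic, the restitution coefficient is any $\alpha\in(0,1)$, the temperature jump is arbitrary, and the driving lies between two positive bounds that enclose its target value. We prove that the first Sonine equations hold up to $O(d^{-2})$, uniformly in time and in the protocol. They are the first two members of a closed triangular hierarchy for the cumulants of the energy. We then consider the shortest time in which the whole velocity distribution can be brought within $L^1$ distance $d^{-\kappa}$ of its target. For $0<\kappa<1/2$, it converges to the minimum time of the limiting first Sonine equations. For $(n-2)/2<\kappa<(n-1)/2$, $n\geq3$, it converges to the minimum time of the first $n$ equations of the hierarchy, with the possible exception of finitely many $\alpha$ for each $n$. These limits are finite, whereas a sudden change of the driving needs a time of order $\ln d$.
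\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A gas of grains loses kinetic energy at every collision, and it stays fluid only if it is driven. In the uniformly heated model, each grain is pushed by an independent white noise of intensity $\chi$, and the gas settles in a non-equilibrium steady state (NESS) with a non-Gaussian velocity distribution~\cite{vNE,MS}. Neither this distribution nor its time-dependent counterpart is known in closed form.

Most analytical work therefore rests on the first Sonine approximation~\cite{GS,vNE}. It replaces the kinetic equation with two ordinary differential equations, for the temperature $T$ and the excess kurtosis $a_2$~\cite{GMT,PT}. These equations agree well with simulations and underlie the theory of the Kovacs and Mpemba effects in granular gases~\cite{PT,Lasanta,Rios}. Yet they are derived without a small parameter, and there are reasons for caution. The NESS has tails of the form $\exp(-c|\bm v|^{3/2})$, which put it outside the Hilbert space of the Sonine expansion~\cite{GPV}. For the freely cooling gas, higher Sonine coefficients have been found to be significant at strong inelasticity~\cite{BP}. On the rigorous side, existence and regularity are known for all restitution coefficients $\alpha\in(0,1)$~\cite{GPV}, but the perturbative description of the NESS and of its stability requires $\alpha$ close to one~\cite{MM}.

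The issue becomes acute in control theory, where one looks for shortcuts between steady states~\cite{review}. Prados computed the fastest connection between two NESSs for an unbounded thermostat~\cite{Prados}. Ruiz-Pino and Prados solved the problem with bounded driving in linear response, and found a bang-bang protocol with a single switching~\cite{RPP}. Both works use the first Sonine approximation, and the single switching reflects the two variables that it retains. A neglected variable, however small, adds a final condition, and this may change the minimum time by a finite amount. Such jumps do occur when modes are added to a harmonic trap~\cite{PPP}. It is thus unclear whether the Sonine connection time says anything about the time needed to prepare the actual velocity distribution.

In this work, we answer that question for the non-linear Boltzmann equation in the limit of large dimension $d$. Neither the inelasticity nor the temperature jump is assumed to be small. We show that $1/d$ is a small parameter for the first Sonine approximation, and that the $j$-th cumulant of the energy, suitably scaled, enters the $L^1$ distance between two states with weight $d^{1-j/2}$. The tolerance imposed on the final distribution therefore decides how many cumulants have to be steered. As a function of the tolerance, the limiting minimum time is a staircase whose first step is the Sonine connection time. The first step is established for every $\alpha\in(0,1)$, and each further step for all but finitely many $\alpha$.

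Several ingredients are classical. High dimension was used to simplify the kinetic theory of elastic spheres by Elskens and Frisch~\cite{EF}. Our expansion is a system-size expansion in the sense of van Kampen~\cite{vK}, with $d$ as the size. The scaling of the cumulants and the associated Hamilton--Jacobi equation follow the pattern found by Kubo, Matsuo and Kitahara~\cite{KMK}. We also use Gram--Charlier series and the usual fixed-point argument for local controllability~\cite{LM}. What has to be supplied is a proof that the expansion holds in $L^1$ for the non-linear collision operator, uniformly over protocols, and a proof that the limiting equations are controllable at every order.

The paper is organised in the following way. Section~\ref{sec:model} introduces the kinetic equation and its formal limit, and Sec.~\ref{sec:results} states the three main theorems. They are proved in Secs.~\ref{sec:cumulants}, \ref{sec:distance} and \ref{sec:time}. Section~\ref{sec:linear} treats the linear response regime, and Sec.~\ref{sec:discussion} discusses the results. The proofs of three lemmas are given in the Appendices.

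\section{The model}
\label{sec:model}

\subsection{Kinetic equation and control problem}

We consider smooth inelastic hard spheres of unit mass in dimension $d$, with $0<\alpha<1$, and write $\mu=(1+\alpha)/2$. A collision with a partner of velocity $\bm v_*$ along the unit vector $\bm e$ changes $\bm v$ into $\bm v'=\bm v-\mu[(\bm v-\bm v_*)\cdot\bm e]\bm e$. Let $f_t$ be the velocity distribution, normalised to one, and let $\mean{\cdot}$ be the average over it. The homogeneous Boltzmann--Fokker--Planck equation reads $\frac{d}{dt}\mean{\psi}=\mean{\LL\psi}$, with
\begin{equation}
\label{eq:BFP}
\LL\psi(\bm v)=\frac{\chi(t)}{2}\Delta\psi(\bm v)+\nu d\iint|(\bm v-\bm v_*)\cdot\bm e|\,[\psi(\bm v')-\psi(\bm v)]\,f_t(\bm v_*)\,d\bm e\,d\bm v_*,
\qquad \nu=\frac{\sqrt\pi}{2(1-\alpha^2)}.
\end{equation}
Here $d\bm e$ is the uniform probability on the sphere. The equation is non-linear because $\LL$ depends on $f_t$. The prefactor $\nu d$ only fixes the unit of time: as in Ref.~\cite{RPP}, an undriven Maxwellian with temperature $T=\mean{v^2}/d$ has $\dot T=-T^{3/2}$, in any dimension. Each grain then undergoes of order $d$ collisions per unit time.

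By rescaling velocities and time, we take the target intensity to be $\chi_{\fin}=1$. We fix, independently of $d$, an initial intensity $\chi_{\ini}>0$, $\chi_{\ini}\neq1$, and bounds
\begin{equation}
0<\chi_{\min}<1<\chi_{\max}<\infty .
\end{equation}
A \emph{protocol} is a piecewise constant function $\chi(t)\in[\chi_{\min},\chi_{\max}]$.

We use the following results of Gamba, Panferov and Villani for constant $\chi>0$ and fixed $d$~\cite[Secs.~3 and 5--7]{GPV}.
\begin{itemize}
\item For an initial density in $L^2$ with finite moments there is a unique solution. It is smooth and rapidly decaying for $t>0$, and its moments stay bounded.
\item The Gronwall estimate that gives uniqueness also gives continuous dependence on the initial density in $L^1((1+v^2)d\bm v)$, for bounded third moments.
\item There is a positive steady state in the Schwartz class.
\end{itemize}
The steady state comes from a fixed-point argument, which can be run among isotropic densities because the evolution preserves isotropy. Solutions for protocols are obtained by concatenation. A change in a constant value of $\chi$ amounts to a rescaling, so the moments of $f_t$ depend continuously on the values taken by a protocol with given jump times.

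Let $F_{\ini}$ and $F_{\fin}$ be any positive isotropic Schwartz steady states for $\chi_{\ini}$ and $\chi_{\fin}$. We do not need their uniqueness. The minimum connection time at tolerance $\eta$ is
\begin{equation}
t_{\fin}(d,\eta)=\inf\left\{t\geq0:\ \|f_t-F_{\fin}\|_1\leq\eta\ \text{ for some protocol, with } f_0=F_{\ini}\right\}.
\end{equation}

By a \emph{state} we mean $F_{\ini}$, $F_{\fin}$, or $f_t$ for some protocol. The constants $c,C>0$ and those in $O(\cdot)$ may depend on $\alpha$, $\chi_{\ini}$, $\chi_{\min}$, $\chi_{\max}$ and on the order of the moment or expansion considered. They do not depend on $d$, $t$, the protocol or the choice of steady states. Each estimate holds for $d\geq d_0$, where $d_0$ has the same dependences.

\subsection{The energy of one grain}

An isotropic state is determined by the law of $y=v^2/d$, and the $L^1$ distance between two such states equals that between their laws of $y$. For uniform $\bm e$, the component $w=\bm v\cdot\bm e$ is distributed as $\sqrt y\,z$. The variable $z$ has unit variance and density
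\begin{equation}
\rho_d(z)\propto(1-z^2/d)_+^{(d-3)/2}.
\end{equation}
We write $\rho(w|y)=y^{-1/2}\rho_d(w/\sqrt y)$. By isotropy, $w_*=\bm v_*\cdot\bm e$ is independent of $w$, with density $g(w_*)=\mean{\rho(w_*|y)}$. A collision changes $y$ by $J/d$, where
\begin{equation}
J=[w-\mu(w-w_*)]^2-w^2 .
\end{equation}
Hence, on functions of $y$,
\begin{equation}
\label{eq:Ly}
\LL\psi(y)=\chi\psi'+\frac{2\chi y}{d}\psi''+\nu d\iint|w-w_*|\left[\psi(y+J/d)-\psi(y)\right]\rho(w|y)\,g(w_*)\,dw\,dw_* .
\end{equation}
We introduce the jump moments
\begin{equation}
h_l(y,y_*)=\chi\,\delta_{l1}+4\chi y\,\delta_{l2}+\nu\iint|w-w_*|\,J^l\rho(w|y)\rho(w_*|y_*)\,dw\,dw_*,\qquad l\geq1,
\end{equation}
and denote by $h_l(y)$ their averages over $y_*$ in the current state. For a polynomial $\psi$,
\begin{equation}
\label{eq:KM}
\LL\psi=\sum_{l\geq1}\frac{d^{1-l}}{l!}\,h_l(y)\,\psi^{(l)}(y).
\end{equation}

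Let $\varphi$ be the standard Gaussian density, and let $\bar h_l$ be defined as $h_l$ with $\varphi$ in place of $\rho_d$. For fixed $i$ and $m$,
\[
\int(1+|z|)^m\left|\rho_d^{(i)}-\varphi^{(i)}\right|dz=O(1/d).
\]
To see this, expand $\ln\rho_d$ for $|z|\leq d^{1/8}$, and bound both functions by $Ce^{-z^2/4}$ elsewhere. Differentiating under the integral sign, we obtain three properties:
\begin{itemize}
\item[(H1)] $|h_l(y,y_*)|\leq C(1+y+y_*)^{l+1/2}$.
\item[(H2)] For $y$ in a compact subset of $(0,\infty)$, the same bound holds for $\partial_y^ih_l$.
\item[(H3)] On compact subsets of $(0,\infty)^2$, $h_l-\bar h_l=O(1/d)$, together with any fixed number of derivatives.
\end{itemize}

In the Gaussian case, $w-w_*$ has variance $s=y+y_*$. Moreover, $w$ equals $(y/s)(w-w_*)$ plus an independent centred Gaussian of variance $yy_*/s$. It follows that the collisional part of $\bar h_l$ is $\sqrt{s/2}/(1-\alpha^2)$ times a polynomial in $\alpha,y,y_*,1/s$ with rational coefficients. In particular,
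\begin{equation}
\label{eq:h12}
\bar h_1=\chi+\sqrt{\frac s2}\,\frac{\mu s-2y}{2(1-\mu)},\qquad
\bar h_2=4\chi y+\frac{2\mu}{1-\mu}\sqrt{\frac s2}\left[(\mu s-2y)^2+yy_*\right].
\end{equation}
At $y=y_*=T$, we have
\begin{equation}
\label{eq:B}
\bar h_1=\chi-T^{3/2},\qquad\partial_y\bar h_1=-B\sqrt T,\qquad B\equiv\frac{7-3\alpha}{4(1-\alpha)}>\frac74 .
\end{equation}

\subsection{The limiting hierarchy}

Let $k_j$ be $d^{j-1}$ times the $j$-th cumulant of $y$. Thus $k_1=T$, and the excess kurtosis is
\begin{equation}
\label{eq:a2}
a_2\equiv\frac{d}{d+2}\frac{\mean{v^4}}{\mean{v^2}^2}-1=\frac{k_2-2T^2}{(d+2)T^2}.
\end{equation}
Prescribing $k_1,\dots,k_n$ is the same as prescribing $T$ and the Sonine coefficients $a_2,\dots,a_n$, since either set fixes the first $n$ moments of $v^2$.

The limiting variables $\bar k_j$ are defined by an identity between formal power series in $p$,
\begin{equation}
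\label{eq:HJ}
\partial_t\bar\Lambda=H(\partial_p\bar\Lambda,p;\bar T,\chi),\qquad
\bar\Lambda=\sum_{j\geq1}\bar k_j\frac{p^j}{j!},\qquad
H(y,p;T,\chi)=\sum_{l\geq1}\bar h_l(y,T)\frac{p^l}{l!},
\end{equation}
where $\bar T=\bar k_1$ and $H$ is expanded around $y=\bar T$. Comparing coefficients gives
\begin{equation}
\label{eq:hier}
\dot{\bar T}=\chi-\bar T^{3/2},\qquad
\dot{\bar k}_j=-jB\sqrt{\bar T}\,\bar k_j+V_j(\chi,\bar k_1,\dots,\bar k_{j-1}),\quad j\geq2 .
\end{equation}
The functions $V_j$ are smooth for $\bar T>0$ and affine in $\chi$. The first $n$ equations form a closed system, which we call $(S_n)$. By Eq.~\eqref{eq:h12}, the second equation is equivalent to
\begin{equation}
\label{eq:S2}
\frac{d}{dt}\left(\bar k_2-2\bar T^2\right)=\sqrt{\bar T}\left[(1-2\alpha^2)\bar T^2-2B\left(\bar k_2-2\bar T^2\right)\right].
\end{equation}

For constant $\chi$, the triangular system $(S_n)$ has a unique equilibrium, which attracts all solutions. We denote the equilibria for $\chi_{\ini}$ and $\chi_{\fin}$ by $\bar k^{\ini}$ and $\bar k^{\fin}$. Finally, $t_n\in[0,\infty]$ is the infimum of the times in which a measurable control with values in $[\chi_{\min},\chi_{\max}]$ takes $(S_n)$ exactly from $\bar k^{\ini}$ to $\bar k^{\fin}$. Clearly $t_1\leq t_2\leq t_3\leq\cdots$.

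\section{Optimal control in high dimension}
\label{sec:results}

All the statements below are made under the assumptions of Sec.~\ref{sec:model}. The first one justifies the closure.

\begin{theorem}
\label{th:sonine}
Let $0<\alpha<1$. Given a protocol, let $\bar k(t)$ solve Eq.~\eqref{eq:hier} with $\bar k(0)=\bar k^{\ini}$. For each $j$, uniformly in $t\geq0$ and in the protocol,
\begin{equation}
\label{eq:kj}
k_j(t)=\bar k_j(t)+O(1/d),\qquad k_j(F_{\fin})=\bar k_j^{\fin}+O(1/d).
\end{equation}
With the same uniformity, away from the jumps of the protocol,
\begin{subequations}
\label{eq:sonine}
\begin{align}
\dot T&=\chi-T^{3/2}\left(1+\tfrac{3}{16}a_2\right)+O(d^{-2}),\label{eq:sonineT}\\
\dot a_2&=\frac2T\left[(T^{3/2}-\chi)a_2+BT^{3/2}(a_2^{\st}-a_2)\right]+O(d^{-2}).\label{eq:soninea}
\end{align}
\end{subequations}
Here $a_2^{\st}$, the excess kurtosis of either steady state, equals $(1-2\alpha^2)/(2Bd)+O(d^{-2})$.
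\end{theorem}

Equations~\eqref{eq:sonine} are the first Sonine equations of Refs.~\cite{Prados,RPP}. The intensity used there is ours divided by $1+3a_2^{\st}/16$, and their expressions for $B$ and $a_2^{\st}$ agree with ours up to $O(1/d)$ and $O(d^{-2})$, respectively. The system $(S_2)$ is their limit as $d\to\infty$.

The second result shows that the cumulants determine the distance between full distributions. For two states $f$ and $\tilde f$, put
\begin{equation}
K_n(f,\tilde f)=\sum_{j=1}^nd^{1-j/2}\,|k_j-\tilde k_j| .
\end{equation}

\begin{theorem}
\label{th:distance}
Let $0<\alpha<1$ and $n\geq2$. Suppose that each of $f$, $\tilde f$ is $F_{\ini}$, $F_{\fin}$, or a state reached at a time $t\leq d$. Then
\begin{equation}
c\min\{1,K_n\}-Cd^{-n}\leq\|f-\tilde f\|_1\leq CK_n+Cd^{-(n-1)/2}.
\end{equation}
\end{theorem}

In particular, a mismatch of order $1/d$ in $a_2$ keeps two states a finite distance apart, even at equal temperatures.

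For the control problem we need the Kalman rank condition at every order. It is proved in Appendix~\ref{app:kalman}.

\begin{lemma}
\label{lem:kalman}
Let $\mathcal E_n$ be the set of $\alpha\in(0,1)$ for which the linearisation of $(S_n)$ at $(\bar k^{\fin},\chi=1)$ is not controllable. Then $\mathcal E_n$ is a finite set of algebraic numbers, and $\mathcal E_2=\{1/\sqrt2\}$.
\end{lemma}

\begin{theorem}
\label{th:time}
Let $0<\alpha<1$ and $n\geq2$, and let the tolerances $\eta_d$ satisfy
\begin{equation}
\label{eq:window}
d^{(n-2)/2}\eta_d\to0,\qquad d^{(n-1)/2}\eta_d\to\infty .
\end{equation}
\begin{itemize}
\item[(a)] One has $\liminf_{d\to\infty}t_{\fin}(d,\eta_d)\geq t_n$.
\item[(b)] If $n=2$, or if $\alpha\notin\mathcal E_n$, then $t_n$ is finite and
\begin{equation}
\lim_{d\to\infty}t_{\fin}(d,\eta_d)=t_n .
\end{equation}
\item[(c)] If a fixed protocol takes $(S_2)$ from $\bar k^{\ini}$ to $\bar k^{\fin}$ in time $\tau$, the same protocol gives $\|f_\tau-F_{\fin}\|_1=O(d^{-1/2})$.
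\end{itemize}
\end{theorem}

\section{Evolution of the cumulants}
\label{sec:cumulants}

Here we prove Theorem~\ref{th:sonine}. Put $\eps=d^{-1/2}$. We shall often use the following observation. Suppose that an inequality $\dot X\leq C-cX$ holds in all states. In a steady state $\dot X=0$, so $X\leq C/c$. This bounds the initial value, and hence $X\leq C/c$ at all times.

The starting point is the concentration of the energy, proved in Appendix~\ref{app:conc}.

\begin{lemma}
\label{lem:conc}
In every state, $c\leq T\leq C$ and $\mean{|y-T|^m}=O(\eps^m)$ for each $m\geq1$. Moreover, there is a constant $\gamma>0$ such that $h_1'(y)\leq-\gamma$ for all $y>0$.
\end{lemma}

This gives only $k_j=O(\eps^{2-j})$ for $j\geq2$. The main task is to improve it to $k_j=O(1)$.

\subsection{Boundedness of the scaled cumulants}

We work with the formal power series
\[
\Lambda(p)=\frac1d\ln\mean{e^{dpy}}=\sum_{j\geq1}k_j\frac{p^j}{j!},\qquad
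\mean{\psi}_p=\frac{\mean{\psi\,e^{dpy}}}{\mean{e^{dpy}}} .
\]
Each coefficient involves only finitely many moments. Equation~\eqref{eq:KM} gives the exact identity
\begin{equation}
\label{eq:exact}
\partial_t\Lambda=\sum_{l\geq1}\frac{p^l}{l!}\mean{h_l(y)}_p .
\end{equation}

Fix $j\geq2$. To extract the coefficient of $p^j$, expand each $h_l(y)$, $l\leq j$, around $T$ up to degree $j+1$. By (H1), (H2) and Lemma~\ref{lem:conc}, the remainder is at most $C|y-T|^{j+2}(1+y)^C$. In $\mean{\cdot}_p$ we may replace $e^{dpy}$ with $e^{px/\eps}$, where $x=(y-T)/\eps$ has bounded moments. The remainder thus contributes $O(\eps^{j+2-m})$ to the coefficient of $p^m$, which is $O(1/d)$ for $m\leq j$.

Under $\mean{\cdot}_p$, the cumulants of $y-T$ are $\Lambda'-T$, $\Lambda''/d$, $\Lambda'''/d^2$, and so on. We express $\mean{(y-T)^i}_p$ through them, as a sum over partitions of $i$ objects. A partition with $r$ blocks carries the factor $d^{r-i}$. The result is
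\begin{equation}
\label{eq:kdot}
\dot k_j=j\,h_1'(T)\,k_j+\sum(\text{const})\;h_l^{(i)}(T)\;d^{r-i}\,k_{j_1}\cdots k_{j_r}+O(1/d).
\end{equation}
The first term comes from $(l,i)=(1,1)$. The sum is finite, its constants are purely combinatorial, and its terms satisfy
\begin{equation}
(l,i)\neq(1,1),\qquad0\leq r\leq i,\qquad j_1,\dots,j_r\geq2,\qquad j_1+\dots+j_r=i+j-l .
\end{equation}

We claim that, for every integer $N\geq0$,
\begin{equation}
\label{eq:boot}
k_j=O\left(\eps^{-(j-2-N)_+}\right)\quad\text{for all }j\geq2 .
\end{equation}
The case $N=0$ is Lemma~\ref{lem:conc}. Assume the claim for $N$, and consider a term of the sum in Eq.~\eqref{eq:kdot}. If no index $j_m$ exceeds $N+2$, the term is $O(1)$. Otherwise $i\geq r\geq1$, so that $i+l\geq3$, and
\[
\sum_m(j_m-2-N)_+\leq\sum_m(j_m-2)-N=i+j-l-2r-N .
\]
The term is then bounded by $C$ times $\eps$ to the power
\[
2(i-r)-(i+j-l-2r-N)=i+l-j+N\geq-(j-3-N).
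\]
In both cases, $\dot k_j=jh_1'(T)k_j+O(\eps^{-(j-3-N)_+})$. Since $h_1'(T)\leq-\gamma$, the observation above gives the claim for $N+1$. Each bound uses only finitely many earlier ones, so it holds beyond a finite $d_0$. Taking $N=j-2$, we get $k_j=O(1)$, and then also $\dot k_j=O(1)$.

\subsection{Passage to the limit}

The terms with $r<i$ in Eq.~\eqref{eq:kdot} are now $O(1/d)$. We next expand in $y_*$ around its mean $T$. By (H2), (H3) and Lemma~\ref{lem:conc},
\[
h_l^{(i)}(T)=\partial_y^i\bar h_l(T,T)+O(1/d).
\]
The terms with $r=i$ are those obtained by replacing $y$ with $\Lambda'$ in Eq.~\eqref{eq:exact}. Likewise, $\dot T=\mean{h_1}=\chi-T^{3/2}+O(1/d)$. Therefore the $k_j$ satisfy Eq.~\eqref{eq:hier} with errors $O(1/d)$.

In a steady state, we solve these equations one after another and find that $k$ is within $O(1/d)$ of the corresponding equilibrium. Along a protocol, $|T-\bar T|$ obeys an inequality $\dot X\leq C/d-cX$. By induction on $j$, so does $|k_j-\bar k_j|$. This proves Eq.~\eqref{eq:kj}. Equation~\eqref{eq:soninea} and the value of $a_2^{\st}$ follow from Eq.~\eqref{eq:a2}, because $(T,k_2)$ satisfies Eq.~\eqref{eq:S2} up to $O(1/d)$.

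It remains to gain one more order for the temperature. Symmetrising in $w$ and $w_*$, we have
\begin{equation}
\label{eq:Texact}
\dot T=\chi-\mean{\Psi(y,y_*)},\qquad
\Psi(y,y_*)=\frac{\sqrt\pi}{8}\iint|w-w_*|^3\rho(w|y)\rho(w_*|y_*)\,dw\,dw_*,
\end{equation}
where $y$ and $y_*$ are averaged independently. The third and fourth central moments of $y$ are $O(d^{-2})$. A Taylor expansion thus gives
\[
\mean{\Psi}=\Psi(T,T)+\partial_y^2\Psi(T,T)\,\frac{k_2}{d}+O(d^{-2}).
\]
The same formula holds for the Maxwellian of temperature $T$, for which $k_2=2T^2$ and $\mean\Psi=T^{3/2}$ exactly. As in (H3), $\Psi=[(y+y_*)/2]^{3/2}+O(1/d)$ with derivatives, so $\partial_y^2\Psi(T,T)=\frac{3}{16}T^{-1/2}+O(1/d)$. Subtracting the two expansions and using Eq.~\eqref{eq:a2}, we arrive at Eq.~\eqref{eq:sonineT}. \qed

\section{From the cumulants to the velocity distribution}
\label{sec:distance}

Here we prove Theorem~\ref{th:distance}. Since $\bar h_2\geq4\chi y$, Eqs.~\eqref{eq:hier} and \eqref{eq:kj} give $c\leq k_2\leq C$. Let $\sigma=\eps\sqrt{k_2}$ be the standard deviation of $y$, and let $\xi=(y-T)/\sigma$. With the Hermite polynomials $\He_j$, orthogonal for the weight $\varphi$, we define the Gram--Charlier approximation of degree $D$,
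\begin{equation}
\label{eq:GC}
P(y)=\frac{\varphi(\xi)}{\sigma}\sum_{j=0}^D\frac{b_j}{j!}\He_j(\xi),\qquad b_j=\mean{\He_j(\xi)} .
\end{equation}
It has the same moments as $y$ up to order $D$. The cumulant of $\xi$ of order $j\geq3$ is $O(\eps^{j-2})$, and hence $O(\eps^{j/3})$. The series $\sum_jb_jp^j/j!$ is the exponential of the cumulant series of $\xi$ without its quadratic term. Consequently,
\begin{equation}
\label{eq:bj}
b_j=O(\eps^{j/3})\quad\text{for every }j\geq0 .
\end{equation}

Agreement of moments does not by itself give closeness in $L^1$. That is the content of the next lemma, which is proved in Appendix~\ref{app:GC}. We use the same letter for a state and for its density in $y$, extended by zero to $y<0$.

\begin{lemma}
\label{lem:GC}
Let $D\geq9$ and $\delta=\eps^{D/3-2}$. Then $\|F-P\|_1=O(\delta^{1/5})$ for the steady states, and $\|f_t-P_t\|_1=O(\delta^{1/5}+t\delta)$ along every protocol.
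\end{lemma}

Take $D=30n+6$, so that $\delta=d^{-5n}$. Both $f$ and $\tilde f$ are then within $O(d^{-n})$ of their approximations.

We compare these in the common variable $x=(y-\tilde T)/\eps$. Let $\bm\kappa,\tilde{\bm\kappa}\in\mathbb R^D$ be the first $D$ cumulants of $x$ in the two states. Then
\[
\kappa_j-\tilde\kappa_j=d^{1-j/2}(k_j-\tilde k_j),\qquad\tilde\kappa_1=0,\qquad\kappa_2,\tilde\kappa_2\in[c,C],\qquad\kappa_j,\tilde\kappa_j=O(\eps^{j-2})\ \ (j\geq3).
\]
In this variable, Eq.~\eqref{eq:GC} defines a smooth map $\bm\kappa\mapsto P_{\bm\kappa}\in L^1(\mathbb R)$ that does not depend on $d$. The parameter $\kappa_1$ acts by translation. Hence the map is uniformly Lipschitz on the range above. The components with $j>n$ contribute $O(\eps^{n-1})$, and the upper bound follows.

For the lower bound, consider a point with $\kappa_3=\dots=\kappa_D=0$, where $P_{\bm\kappa}$ is Gaussian. There,
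\[
\frac{\partial P_{\bm\kappa}}{\partial\kappa_j}=\frac{(-\partial_x)^jP_{\bm\kappa}}{j!},\qquad j=1,\dots,D,
\]
and these functions are linearly independent. By compactness in $\kappa_2$, there is $r_0>0$ such that, for large $d$,
\[
\|P_{\bm\kappa}-P_{\tilde{\bm\kappa}}\|_1\geq c\,|\bm\kappa-\tilde{\bm\kappa}|\geq c'K_n\quad\text{whenever }|\bm\kappa-\tilde{\bm\kappa}|\leq r_0 .
\]
If $|\bm\kappa-\tilde{\bm\kappa}|>r_0$, the pairs $(\kappa_1,\kappa_2)$ and $(\tilde\kappa_1,\tilde\kappa_2)$ differ by at least $r_0/2$. The two Gaussians are then a distance at least $c$ apart, and the corrections to them are $O(\eps)$. \qed

\section{Minimum connection time as a function of the tolerance}
\label{sec:time}

We now prove Theorem~\ref{th:time}. Part (c) is immediate. Equation~\eqref{eq:kj} gives $K_2(f_\tau,F_{\fin})=O(d^{-1/2})$, and Theorem~\ref{th:distance} applies with $n=2$.

\subsection{Lower bound}

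Suppose that, along a sequence of dimensions, protocols $\chi_d$ reach the tolerance $\eta_d$ at times $\tau_d\to\tau<\infty$. Since $\eta_d\to0$, Theorem~\ref{th:distance} gives $K_n\leq C(\eta_d+d^{-n})$. By the first condition in Eq.~\eqref{eq:window},
\[
|k_j(\tau_d)-k_j(F_{\fin})|\leq Cd^{(j-2)/2}(\eta_d+d^{-n})\to0,\qquad j\leq n .
\]
By Theorem~\ref{th:sonine}, the solutions of $(S_n)$ driven by $\chi_d$ have endpoints tending to $\bar k^{\fin}$.

These solutions are uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge uniformly and $\chi_d$ converges weakly-$*$ to a measurable control with the same bounds. Since $(S_n)$ is affine in the control, the limit is a solution. It joins $\bar k^{\ini}$ to $\bar k^{\fin}$ in time $\tau$, so $\tau\geq t_n$. This proves (a).

\subsection{Construction of the protocols}

Let $\alpha\notin\mathcal E_n$ and fix $\tau_0>0$. We build a final stage of duration $\tau_0$ that corrects the first $n$ cumulants exactly.

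For the linearised system, the map from controls on $[0,\tau_0]$ to endpoints is onto $\mathbb R^n$. It remains onto when restricted to the dense set of piecewise constant functions. We can thus choose piecewise constant $u_1,\dots,u_n$ that are mapped to the canonical basis. For $\bm s\in\mathbb R^n$, let $\Phi(k,\bm s)$ be the endpoint of $(S_n)$ started at $k$ and driven by $1+\sum_is_iu_i(t)$. The derivative of $\Phi$ with respect to $\bm s$ at $(\bar k^{\fin},0)$ is the identity. Hence there are $r>0$ and an open neighbourhood $\mathcal N$ of $\bar k^{\fin}$ such that the control respects the bounds and
\begin{equation}
\label{eq:Phi}
\left|\Phi(k,\bm s)-\bar k^{\fin}-\bm s\right|\leq r/2\qquad\text{for }|\bm s|\leq r,\ k\in\mathcal N .
\end{equation}
Brouwer's theorem, applied to $\bm s\mapsto\bm s+\bar k^{\fin}-\Phi(k,\bm s)$, shows that every $k\in\mathcal N$ can be steered to $\bar k^{\fin}$. The constant control $\chi=1$ brings $\bar k^{\ini}$ into $\mathcal N$. Therefore $t_n<\infty$.

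Take a measurable control that makes the connection for $(S_n)$ in a time less than $t_n+\tau_0$. Approximate it in $L^1$ by a protocol whose endpoint lies in $\mathcal N$, and append the final stage with parameter $\bm s$. Apply the resulting protocol to the Boltzmann equation, and let $\Phi_d(\bm s)$ be the final value of $(k_1,\dots,k_n)$. The map $\Phi_d$ is continuous. By Eqs.~\eqref{eq:kj} and \eqref{eq:Phi}, for large $d$,
\[
\left|\Phi_d(\bm s)-k(F_{\fin})-\bm s\right|\leq r/2+O(1/d)\leq r\qquad\text{for }|\bm s|\leq r .
\]
Brouwer's theorem now gives $\bm s$ with $\Phi_d(\bm s)=k(F_{\fin})$, that is, $K_n=0$.

By Theorem~\ref{th:distance}, the final distance is $O(d^{-(n-1)/2})$. This is below $\eta_d$ for large $d$, by the second condition in Eq.~\eqref{eq:window}. Hence $\limsup t_{\fin}(d,\eta_d)\leq t_n+2\tau_0$, and $\tau_0$ is arbitrary.

The remaining case is $n=2$, $\alpha=1/\sqrt2$. Equation~\eqref{eq:S2} then gives $\bar k_2=2\bar T^2$ for every control, so $t_2=t_1$. The scalar system $(S_1)$ has a controllable linearisation, and the construction above matches the temperature exactly. The mismatch in $k_2$ is then $O(1/d)$, so the final distance is again $O(d^{-1/2})$. This completes the proof of (b). \qed

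\subsection{Comparison with a sudden change of the driving}

Suppose that we simply set $\chi=1$ for $t>0$. Then $|\bar T-1|$ lies between two positive multiples of $e^{-3t/2}$, and $\bar k_2\to\bar k_2^{\fin}$. Take $t=\theta\ln d$.

If $\theta<1/3$, Eq.~\eqref{eq:kj} gives $\sqrt d\,|T(t)-T(F_{\fin})|\to\infty$. By Chebyshev's inequality, $\|f_t-F_{\fin}\|_1$ tends to its maximum value $2$. If $\theta>1/3$, then $K_2\to0$ and the distance tends to zero. Free relaxation thus needs a time $\frac13\ln d$ to leading order, and the gain provided by the control diverges with $d$.

\section{The staircase in linear response}
\label{sec:linear}

We now show that the steps can be distinct, in the regime studied in Ref.~\cite{RPP}. Put
\[
\chi_{\ini}=1+\lambda u_{\ini},\qquad\chi_{\min}=1+\lambda u_-,\qquad\chi_{\max}=1+\lambda u_+,
\]
with $u_-<0<u_+$ and $u_{\ini}\neq0$ fixed. Let $t_j^{\lin}$ be the minimum time for the linearisation of $(S_j)$, with control in $[u_-,u_+]$.

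\begin{proposition}
If $n\geq2$ and $\alpha\notin\mathcal E_n$, then $t_j\to t_j^{\lin}$ as $\lambda\to0^+$ for each $j\leq n$, and $t_1^{\lin}<t_2^{\lin}<\dots<t_n^{\lin}$. In particular, $t_1<t_2<\dots<t_n$ for small $\lambda$. If $\alpha$ lies in none of the sets $\mathcal E_n$, then $t_n^{\lin}\to\infty$ as $n\to\infty$.
\end{proposition}

\begin{proof}
On bounded time intervals, $(\bar k-\bar k^{\fin})/\lambda$ differs from the solution of the linearised system by $O(\lambda)$, uniformly in the control. The compactness and fixed-point arguments of Sec.~\ref{sec:time} thus apply with $\lambda$ in place of $1/d$, and give the convergence. Compactness also shows that $t_j^{\lin}$ is attained.

By Eq.~\eqref{eq:hier}, the linearisation of $(S_j)$ has the $j$ distinct relaxation rates $3/2,2B,3B,\dots,jB$. For a control $u$ of duration $\tau$, define $U(s)=u(\tau-s)$ for $s\leq\tau$ and $U(s)=u_{\ini}$ for $s>\tau$. Every mode is coupled to the control, so the connection takes place if and only if
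\begin{equation}
\label{eq:moments}
\int_0^\infty U(s)\,e^{-\omega s}\,ds=0\quad\text{for each of these rates }\omega .
\end{equation}
A time-optimal scalar control of a controllable linear system with $j$ real eigenvalues is bang-bang, with at most $j-1$ switchings~\cite[Sec.~17]{Pontryagin}. The corresponding $U$ changes sign at most $j$ times. Real exponentials form a Chebyshev system, so $U$ cannot be orthogonal to $j+1$ of them. Hence no optimal control for $j$ modes connects $j+1$ modes, and $t_j^{\lin}<t_{j+1}^{\lin}$.

If the $t_n^{\lin}$ were bounded, a weak-$*$ limit would give a bounded $U\neq0$ satisfying Eq.~\eqref{eq:moments} for $\omega=jB$ and all $j\geq2$. After the change of variable $x=e^{-Bs}$, this contradicts the Weierstrass approximation theorem.
\end{proof}

For $\alpha\neq1/\sqrt2$, the time $t_2^{\lin}$ is the one computed by Ruiz-Pino and Prados~\cite{RPP}, with their two rates replaced by the limiting values $2B$ and $3/2$.

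\section{Discussion}
\label{sec:discussion}

In high dimension, the minimum time of the first Sonine equations is a property of the Boltzmann equation. It is the limiting time needed to prepare the target distribution with an error that vanishes more slowly than $d^{-1/2}$. The Sonine protocols achieve this although they are designed to control only two moments. For a given $n$ and $\alpha\notin\mathcal E_n$, an error of order $d^{-(n-1)/2}$ can still be reached in a bounded time, at the price of steering $n$ cumulants.

Theorem~\ref{th:sonine} is also of interest apart from control. It gives an error estimate for the first Sonine approximation at arbitrary inelasticity. It confirms the steady kurtosis of van Noije and Ernst~\cite{vNE} to leading order in $1/d$. In particular, for fixed $\alpha\neq1/\sqrt2$ and large $d$, the kurtosis of the true NESS has the sign of $1-2\alpha^2$. There is no conflict with the heavy tails, because the proof involves only finitely many moments at each order and never sums the Sonine series.

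The results are asymptotic. We have not computed the constants, so they give no numerical error bound for $d=2$ or $d=3$. Spatial inhomogeneities are not considered. For $n\geq3$ and $\alpha\in\mathcal E_n$, only the lower bound in Theorem~\ref{th:time} is proved. The strict growth and the divergence of the steps are established in linear response, and we have not proved them for finite temperature jumps in general.

\appendix

\section{Concentration of the energy}
\label{app:conc}

We prove Lemma~\ref{lem:conc}. Write $M_s=\mean{y^s}$, and let $\EE$ denote the average over the components $w$ and $w_*$.

\emph{Upper bounds.} In Eq.~\eqref{eq:Texact}, the variable $w-w_*$ has variance $2T$ once $y$ and $y_*$ are averaged. Jensen's inequality gives $\dot T\leq\chi-cT^{3/2}$, and so $T\leq C$.

By convexity, $J\leq\mu(w_*^2-w^2)$. Averaging over the sign of $w_*$ turns $|w-w_*|$ into $\max\{|w|,|w_*|\}$, and
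\[
\max\{|w|,|w_*|\}\,(w_*^2-w^2)\leq|w_*|^3-\tfrac23|w|^3 .
\]
Therefore $h_1(y)\leq C(1+M_{3/2})-cy^{3/2}$. For an integer $m\geq2$, Eq.~\eqref{eq:KM}, (H1) and H\"older's inequality give
\[
\dot M_m\leq C(1+M_{3/2})M_{m-1}-cM_{m+1/2}+\frac Cd\left(1+M_{m+1/2}\right).
\]
Interpolating between $M_1\leq C$ and $M_{m+1/2}$, we find
\[
(1+M_{3/2})M_{m-1}\leq C\left(1+M_{m+1/2}\right)^{(m-3/2)/(m-1/2)} .
\]
The exponent is less than one. For large $d$ we obtain $\dot M_m\leq C-cM_m$, and so $M_m\leq C$.

\emph{Lower bounds.} Equation~\eqref{eq:Texact} now gives $\dot T\geq\chi-CM_{3/2}\geq\chi-C\sqrt T$, because $M_{3/2}^2\leq M_1M_2$. Hence $T\geq c$. Also $M_{1/2}\geq T^{3/2}M_2^{-1/2}\geq c$, so that $\EE|w_*|\geq c$ under $g$.

\emph{Monotonicity of the drift.} Let $A(w)=\int|w-w_*|^3g(w_*)\,dw_*$. This function is even. Its second derivative $A''(w)=6\int|w-w_*|g(w_*)\,dw_*$ is even and convex, and thus non-decreasing in $|w|$. It follows that $0\leq wA'(w)\leq w^2A''(w)$.

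Put $r=\sqrt y$ and $\Gamma(r)=\int A(rz)\rho_d(z)\,dz$. Then
\[
0\leq\Gamma'\leq r\Gamma'',\qquad\Gamma''\geq A''(0)=6\,\EE|w_*| .
\]
Since $J=\mu^2(w-w_*)^2-2\mu w(w-w_*)$, we have $h_1=\chi+\nu\mu\left(\mu\Gamma-\frac23r\Gamma'\right)$. Using $\mu<1$,
\[
h_1'(y)=\frac{\nu\mu}{2r}\left[\left(\mu-\tfrac23\right)\Gamma'-\tfrac23r\Gamma''\right]\leq-\frac{\nu\mu}{6}\Gamma''\leq-\nu\mu\,\EE|w_*|\leq-\gamma .
\]

\emph{Central moments.} Let $x=(y-T)/\eps$ and let $m$ be even. From Eq.~\eqref{eq:KM} and $\dot T=\mean{h_1}$,
\[
\frac{d}{dt}\mean{x^m}=\frac m\eps\,\mathrm{Cov}\left(x^{m-1},h_1\right)+\sum_{l=2}^m\binom ml\eps^{l-2}\mean{x^{m-l}h_l}.
\]
The function $x^{m-1}$ increases with $y$, while $h_1+\gamma y$ does not increase. Their covariance is thus non-positive, and the first term is at most $-m\gamma\mean{x^m}$. By H\"older's inequality and the bounds on $M_s$, the $l$-th term of the sum is at most $C\mean{x^m}^{1-l/m}$. Hence $\frac{d}{dt}\mean{x^m}\leq C-c\mean{x^m}$, and $\mean{x^m}\leq C$. The other values of $m$ follow from H\"older's inequality. \qed

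\section{Accuracy of the Gram--Charlier approximation}
\label{app:GC}

We prove Lemma~\ref{lem:GC}. Throughout, $\LL$ is regarded as a linear operator, with the collision partners drawn from the true state. Its adjoint is $\LL^\dagger$, and $\partial_tf=\LL^\dagger f$.

Fix a smooth cutoff $\vartheta(y)$ with compact support in $(0,\infty)$, equal to one on a neighbourhood of the interval that contains all the temperatures. Put $Q=\vartheta P$. The function $P-Q$ and its derivatives are smaller in $L^1$ than any power of $\eps$.

\subsection{The approximation almost solves the equation}

We first show that
\begin{equation}
\label{eq:residual}
\|\partial_tQ-\LL^\dagger Q\|_1=O(\delta).
\end{equation}
Let $\LL_0$ be obtained from Eq.~\eqref{eq:KM} by keeping $l\leq D$ and replacing each $h_l$ with its Taylor polynomial of degree $D$ at $T$. In the variable $\xi$,
\begin{equation}
\label{eq:L0}
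\LL_0=\sum_{l=1}^D\sum_{i=0}^Dc_{li}\,\eps^{l+i-2}\,\xi^i\partial_\xi^l,\qquad c_{li}=O(1).
\end{equation}

The jump $J$ in Eq.~\eqref{eq:Ly} does not depend on $y$. With $Q_w(y)=\rho(w|y)Q(y)$, the collisional part of $\LL^\dagger Q$ is therefore
\[
\nu d\iint|w-w_*|\left[Q_w(y-J/d)-Q_w(y)\right]g(w_*)\,dw\,dw_* .
\]
We expand the translation up to order $D$. Since $\|\partial_y^mQ\|_1=O(\eps^{-m})$, the $L^1$ norm of the remainder is at most
\[
Cd^{-D}\iint|w-w_*|\,|J|^{D+1}\,\|\partial_y^{D+1}Q_w\|_1\,g(w_*)\,dw\,dw_*=O(\eps^{D-1}).
\]
By (H2), replacing $h_l$ with its Taylor polynomial costs $O(d^{1-l}\eps^{D+1-l})=O(\eps^D)$. Hence $\|\LL^\dagger Q-\LL_0^\dagger P\|_1=O(\eps^{D-1})$.

Next, consider $\mathcal R=\partial_tP-\LL_0^\dagger P$. It equals $\varphi(\xi)/\sigma$ times a polynomial in $\xi$ of bounded degree. It is thus enough to bound the coefficients $\mathcal R_j=\int\He_j(\xi)\,\mathcal R\,dy$.

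Let $j\leq D$. The moments of $P$ and $f$ up to order $D$ agree at all times, so $\int\He_j\,\partial_tP\,dy=\mean{\LL\He_j}$. Therefore
\[
\mathcal R_j=\mean{(\LL-\LL_0)\He_j}+\int(f-P)\,\LL_0\He_j\,dy .
\]
The first term is $O(\eps^D)$, by Lemma~\ref{lem:conc}. In the second, $\LL_0\He_j$ is a polynomial with coefficients $O(\eps^{-1})$. Also, $\int(f-P)\He_m\,dy$ vanishes for $m\leq D$ and equals $b_m$ for $m>D$. By Eq.~\eqref{eq:bj}, $\mathcal R_j=O(\eps^{D/3-1})$.

Let $j>D$. Then $\int\He_j(\xi)P\,dy=0$ at all times, so
\[
\mathcal R_j=-\int P\,(\partial_t+\LL_0)\He_j(\xi)\,dy .
\]
On functions of $\xi$, $\partial_t$ acts as $-(\dot T/\sigma)\partial_\xi-(\dot\sigma/\sigma)\xi\partial_\xi$. This has the form of Eq.~\eqref{eq:L0}, because $\dot T$ and $\dot k_2$ are bounded. The operator $\xi^i\partial_\xi^l$ lowers the Hermite index by at most $l+i$. By Eq.~\eqref{eq:bj}, each term is $O(\eps^{l+i-2}\eps^{(j-l-i)/3})=O(\delta)$.

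Thus $\|\mathcal R\|_1=O(\delta)$. The coefficients of $\partial_tP=\mathcal R+\LL_0^\dagger P$ grow at most polynomially in $d$, so the cutoff is also negligible in $\partial_tQ$. This proves Eq.~\eqref{eq:residual}.

\subsection{Steady states}

We now view $Q$ as a smooth isotropic function of $\bm v$ with compact support. For a steady state $F$, consider the complex function $W=Q+iF$. Since $F>0$, we can write $W=Re^{i\theta}$ with smooth $R>0$ and $\theta\in(0,\pi)$.

The collisional part of $\LL^\dagger$ is a positive gain operator minus a multiplication operator, and it conserves mass. Its contribution to $\int\mathrm{Re}(e^{-i\theta}\LL^\dagger W)\,d\bm v$ is therefore non-positive. For the diffusive part,
\[
\mathrm{Re}(e^{-i\theta}\Delta W)=\Delta R-R|\nabla\theta|^2 ,
\]
and $\int\Delta R\,d\bm v=0$ because $R=F$ outside a compact set. Since $\LL^\dagger W=\LL^\dagger Q$, Eq.~\eqref{eq:residual} gives
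\begin{equation}
\label{eq:dirichlet}
\int R\,|\nabla\theta|^2\,d\bm v=O(\delta).
\end{equation}

Let $I=\{|\xi|\leq X\}$, with $X^2=\ln(1/\delta)$. On $I$, the density of $Q$ in the variable $\xi$ is at least $\varphi(\xi)/2\geq c\,\delta^{1/2}$, because $X=O(\sqrt{\ln d})$. Also, $|\nabla\theta|^2=(4y/k_2)(\partial_\xi\theta)^2\geq c(\partial_\xi\theta)^2$ there. Equation~\eqref{eq:dirichlet} then gives $\int_I(\partial_\xi\theta)^2d\xi=O(\delta^{1/2})$. The oscillation of $\theta$ on $I$ is consequently $O(X^{1/2}\delta^{1/4})=O(\delta^{1/5})$.

The integrals of $Q$ and of $\xi^2Q$ over $I$ are both $1+O(\delta^{1/5})$, and the $L^1$ norm of $Q$ outside $I$ is $O(\delta^{1/5})$. On $I$ we have $F=Q\tan\theta$. Since $F$ has unit mass, $\tan\theta\leq2$ somewhere in $I$. It follows that
\[
F=\left[c_*+O(\delta^{1/5})\right]Q\quad\text{on }I,\qquad0\leq c_*\leq2 .
\]
The mass of $F$ outside $I$ is $m_*=1-c_*+O(\delta^{1/5})$. To bound it, we use that $\xi$ has unit variance under $F$:
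\[
1\geq c_*+m_*X^2-O(\delta^{1/5})=1+m_*(X^2-1)-O(\delta^{1/5}).
\]
Hence $m_*=O(\delta^{1/5})$ and $c_*=1+O(\delta^{1/5})$. This proves $\|F-Q\|_1=O(\delta^{1/5})$.

\subsection{Time-dependent states}

The difference $f_t-Q_t$ solves the linear equation generated by $\LL^\dagger$, with a source of size $O(\delta)$ in $L^1$. The diffusion does not increase the $L^1$ norm, by Kato's inequality. Neither do the collisions, by the positivity and mass conservation used above. Therefore
\[
\|f_t-Q_t\|_1\leq\|F_{\ini}-Q_0\|_1+Ct\delta=O(\delta^{1/5}+t\delta).
\]
This completes the proof of Lemma~\ref{lem:GC}. \qed

\section{Controllability at every order}
\label{app:kalman}

We prove Lemma~\ref{lem:kalman}. For $n=2$, Eq.~\eqref{eq:S2} shows that the linearised variable $\bar k_2-2\bar T^2$ is driven only through the term $2(1-2\alpha^2)\delta T$. Hence $\mathcal E_2=\{1/\sqrt2\}$.

\emph{Reduction to one number per mode.} Write $H=pG$. The equilibrium series $\bar\Lambda$ for $\chi=1$ is determined by $y(p)=\bar\Lambda'(p)$, the formal solution of
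\[
G(y,p;1,1)=0,\qquad y(0)=1 .
\]
By scaling, the equilibrium for another $\chi$ is $\bar\Lambda(\chi^{2/3}p)$. The linearised system thus has the form
\[
\partial_t\,\delta\Lambda=-\mathcal A\left[\delta\Lambda-\tfrac23\,p\,y(p)\,\delta\chi\right],\qquad
-\mathcal A\,\delta\Lambda=pG_y\,\delta\Lambda'+pG_T\,\delta\Lambda'(0).
\]
Subscripts on $G$ denote partial derivatives, evaluated along $y(p)$. The eigenvalues $3/2,2B,\dots,nB$ of the truncation of $\mathcal A$ are distinct and non-zero. The Kalman condition therefore holds if and only if $p\,y(p)$ has a non-zero component along each eigenvector.

Since $pG_y=-Bp+O(p^2)$, there is a unique formal series $\zeta=p+O(p^2)$ with $pG_y\,\zeta'=-B\zeta$. Expand $\delta\Lambda=\sum_jc_j\zeta^j$ and $pG_T=\sum_j\beta_j\zeta^j$. Then $c_1=\delta T$, and the free evolution is
\[
\dot c_1=-\tfrac32c_1,\qquad\dot c_j=-jBc_j+\beta_jc_1\quad(j\geq2).
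\]
The normal coordinates are $c_1$ and $(\frac32-jB)c_j+\beta_jc_1$. On $p\,y(p)$, the first equals one. The others equal
\begin{equation}
\Delta_j(\alpha)=[\zeta^j]\ p\left\{\left(\tfrac32-jB\right)y+G_T\right\},
\end{equation}
where $[\zeta^j]$ extracts the coefficient of $\zeta^j$. By the form of $\bar h_l$, each $\Delta_j$ is a rational function of $\alpha$ with rational coefficients. It is enough to show that none of them vanishes identically.

\emph{A pole outside the physical range.} We examine $\Delta_j$ at $\alpha=7/3$, where $B=0$. The Taylor coefficients of $G$ are regular there. At $y=T=\chi=1$ and $p=0$, we have $G=0$, $G_y=-B$ and $G_T=B-\frac32$ for all $\alpha$. For $\alpha=7/3$, Eq.~\eqref{eq:h12} gives
\[
\bar h_1=\chi+\tfrac14\sqrt{(y+T)/2}\,(y-5T),\qquad G_{yy}=\tfrac{3}{16},\qquad G_{yT}=-\tfrac{3}{16},\qquad G_p=\tfrac12\bar h_2=-\tfrac{89}{18},
\]
with the derivatives taken at the same point.

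Substitute $y=1+BY$ and $p=B^2q$. Then $G/B^2$ is a series in $(Y,q)$ whose coefficients are regular at $\alpha=7/3$, and the coefficient of $Y$ is $-1$. Hence $Y$ and $\zeta/B^2$ are series in $q$ with regular coefficients, and we may evaluate them at $B=0$. The equation $G=0$ becomes $-Y+\frac{3}{32}Y^2-\frac{89}{18}q=0$. With $Z=3Y/32$ and $s_0=-89/192$, we find
\[
s_0q=Z(1-Z),\qquad\frac{G_y}{B}=-(1-2Z),\qquad\frac{(\frac32-jB)y+G_T}{B}=1-j+14Z .
\]
The equation for $\zeta$ becomes $d\ln\zeta=dZ/[Z(1-Z)]$. Its normalised solution is $\omega\equiv s_0\zeta/B^2=Z/(1-Z)$. Therefore
\begin{equation}
\lim_{\alpha\to7/3}B^{2j-3}\Delta_j=s_0^{\,j-1}\,[\omega^j]\left\{\frac{(1-j)\,\omega}{(1+\omega)^2}+\frac{14\,\omega^2}{(1+\omega)^3}\right\}=8(-1)^j\,j(j-1)\,s_0^{\,j-1}.
\end{equation}
This is non-zero for every $j\geq2$. Each $\Delta_j$ thus has finitely many zeros, all algebraic, and $\mathcal E_n$ consists of the zeros of $\Delta_2\cdots\Delta_n$ in $(0,1)$. \qed

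As a check, Eq.~\eqref{eq:S2} gives $\Delta_2=3(1-2\alpha^2)/(4B)$ directly. Then $B\Delta_2\to-89/12=16s_0$, in agreement with the last formula.

\end{document}
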